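# When Does Collinearity Help Principal Component Regression? A Sharp Threshold under the One-Component Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask whether principal component regression, known to tolerate collinearity, actually benefits from it. We work in the model of Han and Liu (2013), where the regression coefficient is proportional to the leading eigenvector of the covariance matrix. There are two contributions. First, for $n$ observations of $d$ Gaussian predictors, we determine when the mean square error of the one-component coefficient estimator is nondecreasing in every non-leading eigenvalue, over all spectra. For $n\ge3$, this holds in all dimensions if and only if $n\ge5$ and the signal variance is at least the noise variance. As $n\to\infty$, the critical signal-to-noise ratio in dimension $d$ equals $d/(\sqrt n+\sqrt d)^2+o(1)$, uniformly in $d$. Secondly, we show that the robust estimator based on the multivariate Kendall's tau has no such threshold. For Gaussian data with fixed $d\ge3$, sparsity level at least two and large $n$, collinearity can increase its error however strong the signal is.

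## 1 Introduction

Principal component regression (PCR) is a traditional remedy for collinear predictors (Massy, 1965). Let the rows of $\mathbf X\in\mathbb R^{n\times d}$ be independent $N_d(0,\Sigma)$ vectors, and let $u_1$ be the leading eigenvector of $\Sigma$. Han and Liu (2013) study the model

$$Y=\mathbf X\beta+\epsilon,\qquad \beta=\alpha u_1. \tag{1.1}$$

They show that the error of least squares diverges as the smallest eigenvalue of $\Sigma$ tends to zero, while their upper bound for PCR does not. They conclude that PCR is insensitive to collinearity.

An upper bound does not say in which direction the error moves. Suppose that we shrink a non-leading eigenvalue of $\Sigma$, which changes neither $\beta$ nor the law of $Y$. Does PCR become better or worse?

Two effects compete. The direction $u_1$ should become easier to estimate, as the asymptotic formulas of Anderson (1963) and Paul (2007) suggest. But the leading sample eigenvalue decreases, so the variance of the fitted slope increases. The answer depends on the relative sizes of these effects.

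Much is known about the risk of PCR. Wahl (2018) bounds its prediction error, and Kim et al. (2026) compare it with other spectral estimators. Zhao (2026) studies how the tail of the spectrum inflates the eigenvalues by which PCR divides. Closest to our question, Green and Romanov (2024) compute limiting risks when $d/n$ converges. To our knowledge, these results do not compare two arbitrary spectra at a given sample size. Nor can limiting risks locate the threshold below: at the spectra that determine it, the risk tends to $\alpha^2$ on both sides of the threshold.

We answer the question in two parts. First, for classical PCR we prove a nonasymptotic, dimension-free criterion with the best possible constant, and we find the critical signal-to-noise ratio for every limit of $d/n$. The main step is an exact formula for the jump of the largest eigenvalue under a Gaussian rank-one update, after a suitable change of measure. Secondly, we show that monotonicity fails for Han and Liu's robust sparse PCR, already for Gaussian data in fixed dimension with large $n$. All proofs are in the appendices.

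## 2 Collinearity in Classical Principal Component Regression

We begin with notation. Let $n\ge3$ and $d\ge2$. Let $\Sigma$ have orthonormal eigenvectors $u_1,\dots,u_d$ and eigenvalues $\lambda_1,\dots,\lambda_d$. We call $\lambda_2,\dots,\lambda_d\in(0,\lambda_1)$ the *minor eigenvalues*, and we do not order them. The noise $\epsilon$ is independent of $\mathbf X$, with mean zero and covariance $\sigma^2I_n$, where $\sigma>0$. It need not be Gaussian. The signal-to-noise ratio is

$$\kappa:=\alpha^2\lambda_1/\sigma^2 .$$

Let $(\ell,\widehat u_1)$ be the leading eigenpair of $\mathbf X^T\mathbf X$. The classical estimator and its risk are

$$\widetilde\beta:=\frac{(\mathbf X\widehat u_1)^TY}{\|\mathbf X\widehat u_1\|_2^2}\,\widehat u_1,\qquad R:=\mathbb E\|\widetilde\beta-\beta\|_2^2 .$$

The following elementary proposition separates the two effects.

**Proposition 2.1.** *Under Model (1.1) with Gaussian predictors,*

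$$R=\frac{\sigma^2}{\lambda_1}\,(\kappa\mathcal B+\mathcal V),\qquad \mathcal B:=\mathbb E\sin^2\angle(\widehat u_1,u_1),\qquad \mathcal V:=\mathbb E(\lambda_1/\ell).$$

*Both $\mathcal B$ and $\mathcal V$ depend on $\Sigma$ only through the ratios $\lambda_j/\lambda_1$, and $\mathcal V$ is nonincreasing in each minor eigenvalue.*

We say that *collinearity helps* if $R$ is nondecreasing in each minor eigenvalue throughout $(0,\lambda_1)^{d-1}$. By Proposition 2.1, the set of $\kappa$ for which this holds is empty or a closed half-line. Hence there is a critical value $\tau_{n,d}\in[0,\infty]$ such that

$$\text{collinearity helps}\iff\kappa\ge\tau_{n,d}.$$

Our first main result is nonasymptotic.

**Theorem 2.2.** *Under Model (1.1) with Gaussian predictors, $\tau_{3,d}=\tau_{4,d}=\infty$. For $n\ge5$,*

$$\max\left\{\frac1{n-4},\ \frac{d-1}{(\sqrt n+\sqrt{d-1})^2}\right\}\le\tau_{n,d}\le1. \tag{2.1}$$

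*Consequently, collinearity helps in every dimension if and only if $n\ge5$ and $\alpha^2\lambda_1\ge\sigma^2$. In that case $R$ is strictly increasing in each minor eigenvalue.*

Our second main result shows that the lower bound in (2.1) is asymptotically exact.

**Theorem 2.3.** *Under the same model,*

$$\lim_{n\to\infty}\ \sup_{d\ge2}\left|\tau_{n,d}-\frac{d}{(\sqrt n+\sqrt d)^2}\right|=0 .$$

*In particular, $\tau_{n,d}\to\gamma/(1+\sqrt\gamma)^2$ when $n\to\infty$ and $d/n\to\gamma\in[0,\infty)$.*

These theorems carry three messages. First, the dimension-free condition $\kappa\ge1$ says that the predictors explain at least half of the variance of the response. No bound on the effective rank or the eigengap is required.

Secondly, when $\kappa\ge\tau_{n,d}$, the hardest spectrum with $\max_{j\ge2}\lambda_j\le C\lambda_1$, for a given $C<1$, is exactly $\lambda_2=\dots=\lambda_d=C\lambda_1$. As the minor eigenvalues decrease to zero, the risk decreases to $\sigma^2/\{(n-2)\lambda_1\}$, the risk of regressing on the true component.

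Thirdly, below the threshold collinearity hurts at some spectra, though not necessarily at all of them. The examples behind the second lower bound in (2.1) have many eigenvalues close to $\lambda_1$.

Two related comparisons need no threshold. Let $L_p$ be the largest eigenvalue of $ZZ^T$, where $Z$ is an $n\times p$ standard Gaussian matrix. For $n\ge d+2$, the least squares risk is $R_{\rm LS}=\sigma^2\operatorname{Tr}(\Sigma^{-1})/(n-d-1)$ (Han and Liu, 2013, Proposition 2.1).

**Proposition 2.4.** *Under the same model, the following hold for every $\kappa$.*

*(i) The in-sample error $\mathbb E\|\mathbf X(\widetilde\beta-\beta)\|_2^2$ is nondecreasing in each minor eigenvalue.*

*(ii) If $n\ge d+2$, so is $R-R_{\rm LS}$. Moreover, $R\le R_{\rm LS}$ for all minor eigenvalues if and only if*

$$\kappa\le\frac d{d-1}\left(\frac d{n-d-1}-\mathbb EL_d^{-1}\right).$$

## 3 Collinearity in Robust Sparse Principal Component Regression

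In this section we show that replacing the sample covariance matrix by Kendall's tau changes the answer.

### 3.1 Model and Method

Let the rows $x_1,\dots,x_n$ of $\mathbf X$ be independent copies of $\xi Z$, where $Z\sim N_d(0,\Sigma)$ and $\xi>0$ is independent of $Z$. This subfamily of the elliptical distributions contains the Gaussian, $t$ and Cauchy laws. Han and Liu (2013) estimate $u_1$ by

$$\widetilde u_1\in\operatorname*{arg\,max}_{\|v\|_2=1,\ \|v\|_0\le s}v^T\widehat Kv,\qquad \widehat K:=\frac1{n(n-1)}\sum_{i\ne i'}\frac{(x_i-x_{i'})(x_i-x_{i'})^T}{\|x_i-x_{i'}\|_2^2}.$$

Their estimator $\check\beta$ is defined like $\widetilde\beta$, with $\widetilde u_1$ in place of $\widehat u_1$.

### 3.2 Theoretical Property

Let $\xi_1,\xi_2,\xi_3$ be independent copies of $\xi$, and write $(a)_k=a(a+1)\cdots(a+k-1)$. For $m\ge2$, define

$$\rho:=\frac{\xi_1^2}{\sqrt{(\xi_1^2+\xi_2^2)(\xi_1^2+\xi_3^2)}},\qquad c_m:=4\sum_{k=0}^\infty\frac{k!}{(m/2+2)_k}\,\mathbb E\rho^{2k+2}.$$

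The constants $c_m$ are finite and strictly decreasing in $m$.

**Theorem 3.1.** *Fix $d\ge3$, $2\le s\le d$, the law of $\xi$, and $c\in(1,c_2/c_d)$. There are positive definite matrices $\Sigma\preceq\Sigma'$, with the same eigenvectors, the same two largest eigenvalues $\lambda_1>\lambda_2$, and $\|u_1\|_0=s$, such that the following hold.*

*(i) For all large $n$,*

$$\mathbb E_\Sigma\sin^2\angle(\widetilde u_1,u_1)\ge c\,\mathbb E_{\Sigma'}\sin^2\angle(\widetilde u_1,u_1).$$

*(ii) If $\xi\equiv1$, then for every $\kappa_0>0$ there is $n_0$ such that*

$$\mathbb E_\Sigma\|\check\beta-\beta\|_2^2>\mathbb E_{\Sigma'}\|\check\beta-\beta\|_2^2\qquad\text{for all }n\ge n_0\text{ and }\kappa\ge\kappa_0 .$$

Thus the more collinear design is the worse one. For the classical estimator this cannot happen with Gaussian data, $\kappa\ge\kappa_0$ and large $n$, because $\tau_{n,d}\to0$ for fixed $d$.

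Intuitively, additional minor variation makes the denominators in $\widehat K$ less variable. For Gaussian data, $c_2/c_d$ increases to $8-24\log(4/3)\approx1.096$ as $d$ grows.

## 4 Examples and Limitations

Figure 1(A) of Han and Liu (2013) takes $n=100$, $d=10$ and $\kappa=10$, and lowers $\lambda_d$ from $1$ to $0.01$. The least squares risk rises from about $0.10$ to $1.21$. By Theorem 2.2, the exact PCR risk strictly falls along the whole path. For their larger design, with $n=100$ and $d=200$, (2.1) gives $0.34\le\tau_{n,d}\le1$.

We have not determined $\tau_{n,d}$ exactly for finite $n\ge6$. Our threshold results do not cover several components, out-of-sample prediction, or non-Gaussian predictors.

## Appendix A Proofs for Section 2

### A.1 Reduction and Proof of Proposition 2.1

The vectors $z_i:=\mathbf Xu_i/\sqrt{\lambda_i}$ are independent $N_n(0,I_n)$, and

$$G:=\mathbf X\mathbf X^T=\sum_{i=1}^d\lambda_iz_iz_i^T .$$

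The largest eigenvalue $\ell$ of $G$ is almost surely simple. Let $v$ be a corresponding unit eigenvector, and put $m_i:=(z_i^Tv)^2$. Then

$$m_i=\frac{\partial\ell}{\partial\lambda_i},\qquad\sum_i\lambda_im_i=\ell,\qquad m_i\le\|z_i\|_2^2,\qquad\ell\ge\lambda_1\|z_1\|_2^2. \tag{A.1}$$

We may take $\widehat u_1=\mathbf X^Tv/\sqrt\ell$. Then $(\widehat u_1^Tu_1)^2=\lambda_1m_1/\ell$ and

$$\widetilde\beta=\big(\alpha\widehat u_1^Tu_1+v^T\epsilon/\sqrt\ell\big)\widehat u_1.$$

Therefore

$$R=\alpha^2-\sigma^2\,\mathbb E\,\frac{\kappa m_1-1}{\ell}. \tag{A.2}$$

Since $\ell$ is homogeneous of degree one and nondecreasing in the $\lambda_i$, Proposition 2.1 follows. ∎

By (A.1) and dominated convergence, $R$, $\mathcal B$ and $\mathbb Em_1$ extend continuously to minor eigenvalues in $[0,\lambda_1]$. Monotonicity on the open cube is therefore equivalent to monotonicity on the closed cube. Taking $\lambda_d=0$ shows that $\tau_{n,d}$ is nondecreasing in $d$.

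We use the standard rank-one update formulas (Golub, 1973). Let $\mu_1\ge\dots\ge\mu_n$, $t>0$ and $y_1\ne0$. The leading eigenpair $(\ell,v)$ of $\operatorname{diag}(\mu)+tyy^T$ satisfies $\ell>\mu_1$ and

$$t\sum_k\frac{y_k^2}{\ell-\mu_k}=1,\qquad v_k\propto\frac{y_k}{\ell-\mu_k}. \tag{A.3}$$

### A.2 A Lower Bound on the Increments of the Risk

The first lemma is a consequence of the eigenvector moment flow of Bourgade and Yau (2017).

**Lemma A.1.** *Let $\lambda_1,\dots,\lambda_p>0$ be distinct, with $\lambda_1$ the largest. Let $G_0=\sum_{i\le p}\lambda_iz_iz_i^T$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$ and orthonormal eigenvectors $e_1,\dots,e_n$. Then*

$$\mathbb E(z_1z_1^T\mid G_0)=\sum_ka_ke_ke_k^T\qquad\text{with }a_1\ge\dots\ge a_n\ge0.$$

*Proof.* Write the matrix with columns $\sqrt{\lambda_i}z_i$ as $\sum_{k\le r}\sqrt{\mu_k}e_kw_k^T$, where $r=\min(n,p)$. Lebesgue measure on $n\times p$ matrices is invariant under right multiplication by $O(p)$. So, given $G_0$, the $w_k$ are distributed as the first $r$ columns of a matrix $W\in O(p)$ whose Haar density is proportional to

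$$\exp\operatorname{Tr}\{AW\operatorname{diag}(b)W^T\}. \tag{A.4}$$

Here $A=-\frac12\operatorname{diag}(\lambda_i^{-1})$ and $b=(\mu_1,\dots,\mu_r,0,\dots,0)\in\mathbb R^p$.

We have $z_1^Te_k=\sqrt{\mu_k/\lambda_1}\,W_{1k}$ for $k\le r$, and $z_1^Te_k=0$ otherwise. The law (A.4) is invariant under sign changes of columns, so the cross moments vanish. It remains to show that $\mathbb EW_{1k}^2$ is nonincreasing in $k$ whenever $b_1\ge\dots\ge b_p$.

Start a symmetric matrix Brownian motion at $A$, with off-diagonal variance $t$ and diagonal variance $2t$. At time $1/2$, given its ordered eigenvalues $b$, its eigenvectors have law (A.4) up to signs. By Theorem 2.3 of Bourgade and Yau (2017), after rescaling time, the eigenvalues $b_1(t)>\dots>b_p(t)$ never collide. Conditionally on their paths, the eigenvectors solve

$$dw_k=\sum_{l\ne k}\frac{w_l\,dB_{kl}}{b_k-b_l}-\frac12\sum_{l\ne k}q_{kl}w_k\,dt,\qquad q_{kl}:=(b_k-b_l)^{-2},$$

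where $B_{kl}=B_{lk}$, $k<l$, are independent standard Brownian motions.

Let $f_k(t)$ be the conditional mean of the squared first coordinate of $w_k$. Itô's formula gives

$$\dot f_k=\sum_{l\ne k}q_{kl}(f_l-f_k),\qquad f(0)=(1,0,\dots,0).$$

The differences $g_k:=f_k-f_{k+1}$ thus satisfy

$$\dot g_k=-C_kg_k+\sum_{l<k}(q_{kl}-q_{k+1,l})(f_l-f_k)+\sum_{l>k+1}(q_{k+1,l}-q_{kl})(f_{k+1}-f_l),$$

with $C_k=2q_{k,k+1}+\sum_{l<k}q_{k+1,l}+\sum_{l>k+1}q_{kl}$.

The differences of $q$'s in this display are nonnegative, and the differences of $f$'s are sums of $g_i$ with $i\neq k$. A linear system with continuous coefficients that are nonnegative off the diagonal preserves nonnegativity. Hence $g(1/2)\ge0$. Averaging over paths with a given endpoint proves the claim for almost every $b$. Continuity of (A.4) in $b$ gives it for every $b$. ∎

**Lemma A.2.** *Fix $j\ge2$ and regard all quantities as functions of $t=\lambda_j$. Then $\mathbb Em_1$ and $\mathbb E(m_1/\ell)$ are nonincreasing. If $n\ge5$ and $0<t_0<t_1<\lambda_1$, then*

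$$R(t_1)-R(t_0)\ge\sigma^2\int_{t_0}^{t_1}\mathbb E\,\frac{m_j(\kappa m_1-1)}{\ell^2}\,dt. \tag{A.5}$$

*Proof.* For $n\ge5$, (A.1) bounds the random variable in (A.5), in absolute value, by an integrable variable that is free of the minor eigenvalues. By continuity we may therefore assume that the $\lambda_i$, $i\ne j$, are distinct.

Apply Lemma A.1 to $G_0=G-tz_jz_j^T$ and work in its eigenbasis. The pair $(\ell,v)$ is a function of $(G_0,z_j)$, and $z_j$ is independent of $(G_0,z_1)$. Thus

$$M(t):=\mathbb E(m_1\mid G_0,z_j)=\sum_ka_kv_k^2 .$$

Put $r_k=(\ell-\mu_k)^{-1}$, which is nonincreasing in $k$. Differentiating (A.3) gives

$$\frac{d}{dt}v_k^2=-2m_jv_k^2\Big(r_k-\sum_lv_l^2r_l\Big).$$

It follows that

$$M'(t)=-m_j\sum_{k,l}v_k^2v_l^2(a_k-a_l)(r_k-r_l)\le0 .$$

Hence $M$ and $M/\ell$ are nonincreasing, and

$$\frac d{dt}\,\frac{\kappa M-1}{\ell}\le-\frac{m_j(\kappa M-1)}{\ell^2}.$$

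Integrate, take expectations, and use (A.2). ∎

### A.3 The Jump of the Largest Eigenvalue

In Sections A.3 to A.5 we normalize $\lambda_1=1$. For $n\ge5$ and $j\ge2$, let $\mathbb Q$ be the probability measure whose density with respect to $\mathbb P$ is proportional to

$$\omega:=m_j/\ell^2 .$$

The integrand in (A.5) equals $(\kappa\,\mathbb E_{\mathbb Q}m_1-1)\,\mathbb E\omega$. Consequently

$$\tau_{n,d}\le1\big/\inf\mathbb E_{\mathbb Q}m_1, \tag{A.6}$$

where the infimum is over $j$ and all minor eigenvalues in $(0,1)$.

Let $H:=G-z_1z_1^T$ have eigenvalues $\nu_1\ge\dots\ge\nu_n\ge0$. Define the gaps $\delta_k:=\nu_1-\nu_k$ and the jump $J:=\ell-\nu_1$.

**Lemma A.3.** *Let $n\ge5$. Almost surely $m_1>J$. Under $\mathbb Q$, given $z_2,\dots,z_d$, the density of $J$ on $(0,\infty)$ is proportional to $x^{-1/2}e^{-x/2}h(x)$, where*

$$(\log h)'(x)\ge\frac12\sum_{k=6}^n\frac1{x+\delta_k}\ge0. \tag{A.7}$$

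*Proof.* Condition on $z_2,\dots,z_d$. Let $\zeta$ and $y$ be the coordinates of $z_1$ and $z_j$ in an eigenbasis of $H$. Then $y$ is fixed, and $\zeta\sim N_n(0,I_n)$ under $\mathbb P$. Define

$$\pi_k:=\frac{\zeta_k^2}{J+\delta_k},\qquad T:=\sum_k\frac{\pi_k}{J+\delta_k}.$$

By (A.3),

$$\sum_k\pi_k=1,\qquad m_1=\frac1T,\qquad v_k^2=\frac{\pi_k}{T\,(J+\delta_k)}. \tag{A.8}$$

Almost surely some $\delta_k$ is positive. Thus $T<1/J$, that is, $m_1>J$.

The relations $\zeta_k^2=\pi_k(J+\delta_k)$ define a bijection from the product of $(0,\infty)$ and the open simplex onto $(0,\infty)^n$. In the coordinates $(J,\pi_1,\dots,\pi_{n-1})$, its absolute Jacobian is $T\prod_k(J+\delta_k)$. To check this, divide row $k$ of the Jacobian matrix by $J+\delta_k$ and add all other rows to the last one.

The $\zeta_k^2$ are independent $\chi_1^2$ variables, and their sum is $J+\sum_k\pi_k\delta_k$. So the $\mathbb P$-density of $(J,\pi)$ is proportional to

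$$T\,e^{-J/2}\prod_k(J+\delta_k)^{1/2}\;\varphi(\pi),\qquad\varphi(\pi):=\prod_k\pi_k^{-1/2}e^{-\pi_k\delta_k/2}.$$

Averaging $m_j=(y^Tv)^2$ over the independent signs of the $\zeta_k$ gives

$$\sum_ky_k^2v_k^2=\frac1T\sum_k\frac{y_k^2\pi_k}{J+\delta_k}.$$

The factor $T$ therefore cancels under $\mathbb Q$. Integrating out $\pi$ and using $\delta_1=0$, we obtain the stated density with

$$h(x)=(x+\nu_1)^{-2}\prod_{k=2}^n(x+\delta_k)^{1/2}\ \sum_{k=1}^n\frac{x}{x+\delta_k}\,y_k^2\int\pi_k\varphi(\pi)\,d\pi .$$

The last sum is positive and nondecreasing in $x$. Because $\delta_k\le\nu_1$, so is $(x+\nu_1)^{-2}\prod_{k=2}^5(x+\delta_k)^{1/2}$. The remaining factors give (A.7). ∎

### A.4 Proof of Theorem 2.2

*Upper bound.* By Lemma A.3, the conditional $\mathbb Q$-law of $J$ has a nondecreasing density with respect to the $\chi_1^2$ law. Hence

$$\mathbb E_{\mathbb Q}m_1>\mathbb E_{\mathbb Q}J\ge1.$$

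For $\kappa\ge1$ the integrand in (A.5) is thus positive, and $R$ is strictly increasing.

*Lower bounds.* Let $n\ge3$, $1\le p\le d-1$ and $j=p+1$. Take $\lambda_1=\dots=\lambda_p=1$ and $\lambda_j=t$, with all other eigenvalues zero. By symmetry and (A.1),

$$p\,\mathbb E(m_1/\ell)=1-t\,\mathbb E(m_j/\ell).$$

So (A.2) gives

$$\frac{R(t)-R(0)}{\sigma^2t}=\frac\kappa p\,\mathbb E\frac{m_j(t)}{\ell(t)}-\mathbb E\,\frac{\ell(0)^{-1}-\ell(t)^{-1}}t .$$

Here $\ell(0)$ has the law of $L_p$, and $m_j(0)\sim\chi^2_1$ is independent of it. Let $t\downarrow0$. The first expectation tends to $\mathbb EL_p^{-1}$ by dominated convergence. The second has lower limit at least $\mathbb EL_p^{-2}$ by Fatou's lemma. Therefore

$$\tau_{n,d}\ge p\,\mathbb EL_p^{-2}\big/\mathbb EL_p^{-1}. \tag{A.9}$$

For $p=1$ we have $L_1\sim\chi_n^2$. The right side is then infinite for $n=3,4$ and equals $1/(n-4)$ for $n\ge5$.

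For general $p$, Jensen's inequality bounds the right side below by $p\,\mathbb EL_p^{-1}\ge p\,(\mathbb EL_p^{1/2})^{-2}$. Gordon's inequality states that $\mathbb EL_p^{1/2}\le\sqrt n+\sqrt p$ (Davidson and Szarek, 2001, Theorem II.13). Taking $p=d-1$ completes (2.1). Letting $d\to\infty$ gives $\sup_d\tau_{n,d}=1$ for $n\ge5$. ∎

### A.5 Proof of Theorem 2.3

It suffices to treat sequences with $n\to\infty$ and $d/n\to\gamma\in[0,\infty]$. The case $\gamma=\infty$ follows from (2.1). The case $\gamma=0$ follows from the case of small positive $\gamma$, because $\tau_{n,d}$ is nondecreasing in $d$.

Let $0<\gamma<\infty$. By (2.1) and (A.6), it is enough to prove that, along any sequence of spectra and indices $j$,

$$\liminf\mathbb E_{\mathbb Q}m_1\ge(1+\sqrt\gamma)^2/\gamma. \tag{A.10}$$

Fix $\theta>1+\sqrt\gamma$ and $0<q<q'<1/\theta$.

*Step 1: a spike of size $\theta$ separates from the spectrum of $H$.* Let $\ell^{(r)}$ be the largest eigenvalue of $H+rz_1z_1^T$, so that $\ell^{(1)}=\ell$. By (A.1),

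$$\mathbb E(\ell^{(\theta)}-\ell^{(1)})=\int_1^\theta\mathbb E_{\lambda_1=r}\,m_1\,dr .$$

By Lemma A.2, this quantity is smallest when all minor eigenvalues equal $1$.

In that case $\ell^{(\theta)}/n\to\theta+\gamma\theta/(\theta-1)$ in probability (Baik and Silverstein, 2006). Also $\mathbb E\ell^{(1)}\le(\sqrt n+\sqrt d)^2+1$, by Gordon's inequality and the Gaussian Poincaré inequality. Fatou's lemma now gives, for our arbitrary sequence of spectra,

$$\liminf\frac{\mathbb E(\ell^{(\theta)}-\ell^{(1)})}n\ge\frac{(\theta-1-\sqrt\gamma)^2}{\theta-1}=:2c_0>0 .$$

The square roots of $\ell^{(\theta)}$ and $\ell^{(1)}$ are $\sqrt\theta$-Lipschitz functions of $(z_1,\dots,z_d)$ with means $O(\sqrt n)$. Put $\eta:=c_0n$. Gaussian concentration and $\ell^{(1)}\ge\nu_1$ show that the event

$$\mathcal E:=\{\ell^{(\theta)}\ge\nu_1+\eta\}$$

fails with $\mathbb P$-probability exponentially small in $n$.

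Let $F(x):=\sum_k\zeta_k^2/(x+\delta_k)$. By (A.3), $F(J)=1$ and $\mathcal E=\{F(\eta)\ge1/\theta\}$. Define

$$\mathcal F:=\Big\{\sum_k(\eta+\delta_k)^{-1}\ge q'\Big\}.$$

On $\mathcal F^c$, Markov's inequality gives $\mathbb P(\mathcal E\mid H)\le\theta q'<1$. Thus $\mathbb P(\mathcal F^c)\le\mathbb P(\mathcal E^c)/(1-\theta q')$ is also exponentially small.

*Step 2: change of measure.* For $n\ge9$,

$$\mathbb E\omega^2\le\mathbb E\|z_j\|_2^4\;\mathbb E\|z_1\|_2^{-8}\le1.$$

Since $\ell$ is convex in $\lambda_j$, the variable $m_j$ is at least its value at $\lambda_j=0$, which is $\chi^2_1$. Hölder's inequality and $\mathbb E\ell\le nd$ then give

$$\mathbb E\omega\ge(\mathbb Em_j^{1/3})^3/(\mathbb E\ell)^2\ge c_1(nd)^{-2}$$

for an absolute constant $c_1>0$. By Cauchy–Schwarz, $\mathbb Q(\mathcal E^c)+\mathbb Q(\mathcal F^c)\to0$.

*Step 3: a lower bound on $J$.* The event $\mathcal F$ depends only on $z_2,\dots,z_d$. On $\mathcal F$, for $x\le\eta$ and large $n$, (A.7) gives

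$$(\log h)'(x)\ge(q'-5/\eta)/2\ge q/2.$$

On $(0,\eta]$, the conditional density of $J$ is therefore $x^{-1/2}e^{-(1-q)x/2}$ times a nondecreasing function. So $J$ stochastically dominates $\chi_1^2/(1-q)$ conditioned to be at most $\eta$. For every fixed $b>0$, it follows that

$$\liminf\mathbb E_{\mathbb Q}\min(J,b)\ge\mathbb E\min\{\chi_1^2/(1-q),\,b\}. \tag{A.11}$$

*Step 4: from $J$ to $m_1$.* On $\mathcal E\cap\{J<\eta\}$, we have $(J+\delta_k)/(\eta+\delta_k)\ge J/\eta$. Together with (A.8), this gives

$$1-\frac1\theta\ge F(J)-F(\eta)=\sum_k\frac{(\eta-J)\,\zeta_k^2}{(J+\delta_k)(\eta+\delta_k)}\ge\frac{J(1-J/\eta)}{m_1}.$$

Use this bound when $J\le b/(1-1/\theta)$, and use $m_1>J$ otherwise. On $\mathcal E$ we obtain

$$m_1\ge(1-o(1))\,\frac{\min(J,b)}{1-1/\theta},$$

with a deterministic $o(1)$. Combine this with (A.11) and $\mathbb Q(\mathcal E^c)\to0$, and let $b\to\infty$. Then

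$$\liminf\mathbb E_{\mathbb Q}m_1\ge\frac1{(1-q)(1-1/\theta)} .$$

Letting $q\uparrow1/\theta$ and then $\theta\downarrow1+\sqrt\gamma$ proves (A.10). ∎

### A.6 Proof of Proposition 2.4

Since $\mathbf X\widetilde\beta=vv^TY$, the in-sample error equals $\alpha^2\lambda_1(n-\mathbb Em_1)+\sigma^2$. Part (i) follows from Lemma A.2.

For (ii), Lemma A.2 shows that $\mathcal B$ is nondecreasing in $\lambda_j$. By (A.1),

$$-\frac{\partial}{\partial\lambda_j}\mathbb E\frac1\ell=\mathbb E\frac{m_j}{\ell^2}\le\frac1{(n-2)\lambda_1\lambda_j}\le\frac1{(n-d-1)\lambda_j^2}=-\frac1{\sigma^2}\frac{\partial R_{\rm LS}}{\partial\lambda_j}.$$

Thus $R-R_{\rm LS}$ is nondecreasing, and its supremum is its value at $\lambda_2=\dots=\lambda_d=\lambda_1$. There $\mathcal B=1-1/d$ and $\mathcal V=\mathbb EL_d^{-1}$, which gives the criterion. ∎

## Appendix B Proof of Theorem 3.1

*The limiting angular error.* We use the usual asymptotic variance calculation for eigenvectors of $\widehat K$; see Croux et al. (2002) and Taskinen et al. (2012).

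Set $\lambda_1=1$. Choose $u_1,\dots,u_s$ to span the first $s$ coordinates, with $u_1$ nonzero in each of them. Given the mixing variables, $x_1-x_2$ and $x_1-x_3$ are positive multiples of $\sum_i\sqrt{\lambda_i}g_iu_i$ and $\sum_i\sqrt{\lambda_i}g_i'u_i$. Here the $(g_i,g_i')$ are independent standard normal pairs with correlation $\rho$.

Consequently $K=\mathbb E\widehat K$ has eigenvectors $u_j$ and eigenvalues $k_j=\mathbb E(\lambda_jg_j^2/\sum_i\lambda_ig_i^2)$. The identity $x^{-1}=\frac12\int_0^\infty e^{-ax/2}da$ yields

$$k_1-k_j=(1-\lambda_j)I_j,\qquad I_j:=\frac12\int_0^\infty\frac{\prod_i(1+a\lambda_i)^{-1/2}}{(1+a)(1+a\lambda_j)}\,da\ge\frac1{d+2}.$$

Write $\phi$ for the acute angle between $\widetilde u_1$ and $u_1$. Since $u_1$ is feasible,

$$\min_{j\ge2}(k_1-k_j)\sin^2\phi\le\operatorname{Tr}\{(\widehat K-K)(\widetilde u_1\widetilde u_1^T-u_1u_1^T)\}\le2\|\widehat K-K\|_2\sin\phi .$$

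By Hoeffding's inequality for bounded U-statistics, every moment of $\sqrt n\sin\phi$ is bounded in $n$. In particular, with probability tending to one, $\widetilde u_1$ has support $\{1,\dots,s\}$ and is the leading eigenvector of that block of $\widehat K$.

The central limit theorem for U-statistics, first-order eigenvector perturbation and uniform integrability now give

$$n\,\mathbb E\sin^2\phi\to V(\lambda):=\sum_{j=2}^s\frac{N_j}{(1-\lambda_j)^2I_j^2},$$

where

$$N_j:=4\,\mathbb E\frac{\lambda_j\,g_1g_jg_1'g_j'}{(\sum_i\lambda_ig_i^2)(\sum_i\lambda_ig_i'^2)}\le1.$$

Both $N_j$ and $I_j$ are continuous in $(\lambda_2,\dots,\lambda_d)\in[0,1]^{d-1}$, by dominated convergence.

*Flat spectra.* Suppose that $\lambda_1=\dots=\lambda_m=1$, with $m\ge2$, and that the other eigenvalues vanish. Then $I_2=1/(m+2)$.

Put $D=(1+a)(1+b)-\rho^2ab$ and $p=m/2+2$. Given $\rho$, the variable $e^{-(ag_i^2+bg_i'^2)/2}$ has mean $D^{-1/2}$, and its product with $g_ig_i'$ has mean $\rho D^{-3/2}$. Hence

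$$N_2=\mathbb E\,\rho^2\int_0^\infty\!\!\int_0^\infty D^{-p}\,da\,db=\sum_{k\ge0}\frac{(p)_k}{k!}\,\mathbb E\rho^{2k+2}\left(\int_0^\infty\frac{a^k\,da}{(1+a)^{p+k}}\right)^2 .$$

The last integral equals $k!/\{(p-1)(p)_k\}$. Thus $N_2/I_2^2=c_m$.

*Part (i).* For small $\delta>0$, give $\Sigma$ and $\Sigma'$ the spectra

$$\lambda=(1,\,1-\delta,\,\delta,\dots,\delta),\qquad\lambda'=(1,\,1-\delta,\,1-\sqrt\delta,\dots,1-\sqrt\delta).$$

In both cases, the terms of $V$ with $j\ge3$ are $O(1/\delta)$. So $\delta^2V(\lambda)\to c_2$ and $\delta^2V(\lambda')\to c_d$ as $\delta\downarrow0$. Fixing $\delta$ with $V(\lambda)>cV(\lambda')$ proves (i).

*Part (ii).* Let $S=\mathbf X^T\mathbf X/n$ and $P=I_d-\widetilde u_1\widetilde u_1^T$. Conditioning on $\mathbf X$ gives

$$n\,\mathbb E\|\check\beta-\beta\|_2^2=\alpha^2\,n\,\mathbb E(\sin^2\phi+\Delta^2)+\sigma^2\,\mathbb E\frac1{\widetilde u_1^TS\widetilde u_1},\qquad\Delta:=\frac{\widetilde u_1^TSPu_1}{\widetilde u_1^TS\widetilde u_1}.$$

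We have

$$|\Delta|\le\sin\phi\cdot\frac{\|PS\widetilde u_1\|_2}{\widetilde u_1^TS\widetilde u_1}.$$

The second factor tends to zero in probability and is at most $\|S\|_2\|S^{-1}\|_2$. For Gaussian data in fixed dimension, each moment of $\|S\|_2$ and $\|S^{-1}\|_2$ stays bounded as $n\to\infty$. Hence $n\mathbb E\Delta^2\to0$ and $\mathbb E(\widetilde u_1^TS\widetilde u_1)^{-1}\to1$, under both $\Sigma$ and $\Sigma'$.

The difference of the two risks, multiplied by $n/\sigma^2$, is therefore

$$\kappa\{V(\lambda)-V(\lambda')+o(1)\}+o(1).$$

Neither remainder depends on $\kappa$, and (ii) follows. ∎
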